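# Sampling Halves the Exponent: Exact Cost-sensitive Thresholding for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** THORS makes a binary classifier cost-sensitive by finding the threshold of least cost on $n$ validation instances. With $d+1$ classes there are $d$ thresholds to choose jointly, and exhaustive search takes time of order $n^d$. We show that on an i.i.d. validation set an exact minimizer can be found in expected time $O(n^{d/2+\varepsilon})$, for every fixed $d\ge2$ and $\varepsilon>0$. Nothing is assumed about the distribution. In particular, three classes take nearly linear time. The same bound holds for the linear classifier of least misclassification cost in $\mathbb R^d$, and any smaller exponent would improve on $n^d$ in the worst case. The proof rests on a square-root law for all VC classes: with high probability, every classifier whose validation cost is within $\Delta$ of the minimum makes the same errors as the minimizer, except on about $\Delta^2$ instances.

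## 1 Introduction

When some errors are more expensive than others, a trained classifier is usually adapted by a wrapper. A wrapper may relabel the data (Domingos, 1999), resample them (Zadrozny et al., 2003), or move the decision threshold (Elkan, 2001; Sheng and Ling, 2006). The THORS method of Tian and Zhang (2018) is of the last kind. It sorts the $n$ validation scores and returns the order statistic of least cost, in time $O(n\log n)$. Its authors leave several classes and discontinuous scores to future work. They also assume, when estimating the validation size, that the true cost has a unique minimizer, so that the solution is stable.

Sorting no longer suffices when there are $d\ge2$ parameters. These may be the thresholds of $d+1$ classes, or the weights and threshold of a combination of $d$ scores (Manski, 1975; Xu et al., 2018). Fixing one parameter at a time, as in Lachiche and Flach (2003) and in the extension sketched by Tian and Zhang, does not guarantee the joint minimum. The standard exact method inspects an arrangement of hyperplanes in time $O(n^d)$ (Edelsbrunner et al., 1986). Faster methods are known in low dimension when the best classifier makes few errors (Chan, 2005).

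The closest algorithmic result is that of Matheny and Phillips (2021), who find a linear classifier within $\Delta$ of the least total cost in time about $n+(n/\Delta)^d$. In time $n^{d/2}$ this gives $\Delta\approx\sqrt n$. Such an error can matter. On separable data it permits a true cost of order $n^{-1/2}$, whereas the exact minimizer has cost $O(\log n/n)$.

We obtain $\Delta=0$ with the same exponent $d/2$, using only the fact that a validation set is a random sample. The scores may be discrete, miscalibrated or uninformative, and the true cost may have any number of minimizers. The reason is that sampling makes the minimum of the validation cost sharp at every scale. Up to logarithmic factors, changing the errors of the minimizer on $k$ instances raises the cost by at least $\sqrt k$.

The closest statistical result is due to Caponnetto and Rakhlin (2006). For Donsker classes they show that the classifiers with $\Delta=o(\sqrt n)$ differ on $o(n)$ instances, and they give rates under entropy conditions. We find the sharp relation for misclassification costs, down to constant $\Delta$. For Gaussian vectors, Belloni et al. (2024) bound the probability of a near tie between two groups of candidates. In our scaling their bound is about $\Delta\sqrt n/k$, where ours is about $\Delta/\sqrt k$. Isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) are related in spirit. They require random weights with a spread-out distribution, and they compare the winner with the runner-up regardless of the distance between them.

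Section 2 gives the algorithm and Section 3 its properties. Section 4 examines three examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 The Algorithm

As in THORS, the score functions are learned on a separate training set and are regarded as fixed. The validation set is $z_1,\dots,z_n$, where $z_i=(x_i,y_i)$ and $n\ge2$. Running time counts arithmetic operations, comparisons and random draws on real numbers.

### 2.1 Costs and Classifiers

Misclassifying $z$ costs $w(z)\in[\beta,1]$, where $0<\beta\le1$, and a correct decision costs nothing. This covers the cost matrix of Tian and Zhang, their multi-class setting with one cost per class, and costs that vary between instances. For a classifier $\psi$ in a given family, the validation cost, the true cost and the *gap* are
$$
L(\psi)=\sum_{i=1}^n w(z_i)\mathbf 1\{\psi(x_i)\ne y_i\},\qquad C(\psi)=E\big[w(z)\mathbf 1\{\psi(x)\ne y\}\big],\qquad \Delta(\psi)=L(\psi)-\min L .
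$$

The algorithm handles two families, both indexed by $c=(c_0,\dots,c_d)$. For classes $0,\dots,d$ with scores $f_0,\dots,f_d$, multi-class thresholding is
$$
\psi_c(x)=\arg\max_{0\le j\le d}\{f_j(x)-c_j\},\tag{1}
$$
with ties given to the smallest index. For $d=1$ this is the rule used by THORS. If the costs depend only on the class and the scores are log-probabilities, (1) contains the Bayes rule. For classes $0,1$ and scores $f_1,\dots,f_d$, linear thresholding is
$$
\psi_c(x)=\mathbf 1\{c_1f_1(x)+\dots+c_df_d(x)>c_0\}.\tag{2}
$$

### 2.2 Thresholding by Branch and Bound

We first turn each instance into a linear constraint $\langle a(z),\theta\rangle>0$ on the open simplex
$$\Sigma=\Big\{\theta\in\mathbb R^{d+1}:\theta_j>0,\ \sum_j\theta_j=1\Big\}.$$
For (1), the vector $a(z)$ has entry $T^{f_y(x)}$ in position $y$ and $-T^{f_j(x)}$ in each position $j\neq y$. Here $T$ is a large number that is handled symbolically. For (2), we take $a(z)=(2y-1)(-1,f_1(x),\dots,f_d(x))$. We then change the signs of the coordinates in each of the $2^{d+1}$ possible ways, run the algorithm on each, and keep the best answer.

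For a list $H$ of constraints, let $L_H(\theta)$ be the total weight of those that $\theta$ does not satisfy. We write $L(\theta)$ when $H$ is the full list. Lemma 1 shows that it suffices to minimize $L(\theta)$ over $\Sigma$, and that the constraints can be put in general position.

Fix a large constant $r=r(d,\varepsilon)$ and put $m_j=n/r^j$. A constraint *crosses* a set if its boundary hyperplane meets the set. We use two subroutines, constructed in Lemmas 2 and 3.

- $\mathrm{Split}(H)$ divides $\Sigma$, up to a null set, into a bounded number of open simplices. Each is crossed by at most $|H|/r$ members of $H$.
- $\mathrm{Estimate}(G,H,m)$, for $|H|\le m$, estimates $\min_{\theta\in G}L_H(\theta)$ to within $\sqrt m$.

The search takes place in a tree of the kind introduced by Chazelle (1993). A node at level $j$ is a triple $(G,H,b)$, where $G\subseteq\Sigma$ is open and convex, $|H|\le m_j$, and $L=b+L_H$ on $G$. The root consists of $\Sigma$, the full list, and $b=0$.

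If $|H|\le m_{j+1}$, the only child of the node is a copy of it. Otherwise there is one child for each simplex $\sigma$ of $\mathrm{Split}(H)$ that meets $G$. Its region is $G\cap\sigma$, and its list consists of the members of $H$ that cross $\sigma$. The weight of the members violated throughout $\sigma$ is added to $b$.

> **Algorithm 1.**
>
> **Input:** validation scores, labels and costs. **Output:** a vector $c$.
>
> 1. Make the root active and set $j\leftarrow0$.
> 2. While $m_j\ge1$:
>    - set $j\leftarrow j+1$ and form all children of the active nodes;
>    - for each child $(G,H,b)$, compute $e=b+\mathrm{Estimate}(G,H,m_j)$;
>    - let the new active nodes be the children with $e\le\min e+2\sqrt{m_j}$.
> 3. All lists are now empty. Choose an active node with the least $b$.
> 4. Return a vector $c$ that classifies correctly every instance whose constraint is satisfied in that node.

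**Theorem 1.** *Let $d\ge2$. On every validation set, Algorithm 1 returns an exact minimizer of $L$ over the family (1) or (2), with probability at least $1-1/n$ over its own random choices.*

Correctness therefore needs no sampling assumption. Sampling is what keeps the number of active nodes small.

## 3 Properties

In Section 3.1, $K$ denotes a constant that depends only on $\beta$.

### 3.1 The Square-root Law

We begin with a statement about a random half of a fixed population. A classifier is represented by the set of instances on which it errs. Distance is the size $|s\triangle t|$ of the symmetric difference.

**Theorem 2.** *Let $\mathcal H$ be any nonempty family of subsets of $\{1,\dots,2n\}$, let $w_i\in[\beta,1]$, and let $\Lambda\ge\max\{\log|\mathcal H|,\log(2n+1)\}$. Let $J$ be a uniformly random subset of size $n$, and put*
$$L(s)=\sum_{i\in J\cap s}w_i,\qquad \Delta(s)=L(s)-\min_{\mathcal H}L.$$

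*(i) For $0<\delta<1$, with probability at least $1-\delta$, every $s\in\mathcal H$ and every minimizer $t$ satisfy*
$$|s\triangle t|\le K\Lambda^3\big(\Delta(s)+\Lambda\big)^2/\delta^2 .$$

*(ii) For $g\ge0$, consider the least number of balls of radius $K\Lambda^4(g+\Lambda)^2$, centered in $\mathcal H$, that cover $\{s:\Delta(s)\le g\}$. Its expectation is at most $K$.*

Part (ii) will control the expected running time. Part (i) has the following statistical form. Let $D(\psi,\psi')$ be the probability that exactly one of $\psi,\psi'$ errs on a new instance. We assume the usual measurability of suprema.

**Theorem 3.** *Consider any family of classifiers whose error sets have VC dimension at most $V\ge1$, and put $\Lambda=V\log(2n+1)$. Let the validation set be i.i.d. from any distribution. With probability at least $1-\delta$, every $\psi$ and every minimizer $\hat\psi$ of $L$ satisfy*
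$$
D(\psi,\hat\psi)\le\frac{K\Lambda^3}{\delta^2}\cdot\frac{(\Delta(\psi)+\Lambda)^2}{n},
\qquad
|C(\psi)-C(\hat\psi)|\le\frac{K\Lambda^2}{\delta}\cdot\frac{\Delta(\psi)+\Lambda}{n}.\tag{3}
$$

Neither bound contains the usual estimation term of order $n^{-1/2}$. Fix $V$ and $\delta$, and ignore logarithms. Then all exact minimizers have the same true cost to within $1/n$. Suppose next that an adversary inspects the validation set and replaces $k\ge1$ instances. The new minimizer has gap at most $2k$ on the original set, so its errors change on a set of probability about $k^2/n$ at most. Stability in this sense holds without the uniqueness assumption (A4) of Tian and Zhang.

### 3.2 Time Complexity

The following is our main result.

**Theorem 4.** *Fix $d\ge2$, $\beta\in(0,1]$ and $\varepsilon>0$. If the validation set is i.i.d., the expected running time of Algorithm 1, for either family (1) or (2), is*
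$$O(n^{d/2+\varepsilon}).$$
*The implied constant depends only on $d$, $\beta$ and $\varepsilon$, and not on the distribution or the scores.*

Three classes thus take time $O(n^{1+\varepsilon})$ in place of $n^2$, and five classes take $O(n^{2+\varepsilon})$ in place of $n^4$.

The exponent arises as follows, ignoring small factors. A node with $m$ undecided constraints stays active only if it contains a point with gap about $\sqrt m$. By Theorem 2, such points lie in a bounded number of balls of radius about $m$. Each ball meets at most about $(n/m)^{d/2}$ nodes, and each node costs $m^{d/2}$ to process. The product is $n^{d/2}$ at every level.

### 3.3 A Converse

**Theorem 5.** *Consider family (1) or (2) with unit costs, and let $\alpha\ge1$. Suppose an algorithm finds an exact minimizer on i.i.d. samples with probability at least $3/4$, in expected time $O(n^\alpha)$, uniformly over distributions. Then an arbitrary list of $N\ge2$ instances can be solved exactly, with probability at least $2/3$, in expected time $O((N^2\log N)^\alpha)$.*

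For $d\geq3$, an exponent below $d/2$ in Theorem 4 would therefore give a worst-case exponent below $d$. We know of no such algorithm for linear classifiers with real inputs. For $d=2$, the bound is already nearly linear in the size of the input.

## 4 Case Studies

The three cases below are analytic. They show that the square in Theorem 2 is sharp, that the form of the loss matters, and that worst-case inputs behave differently from samples.

### 4.1 An Uninformative Score

Take one continuous score, unit costs, and labels that are independent fair coins. Every threshold has the same true cost. As a function of the rank of the threshold, $L$ moves as a simple random walk.

By Hoeffding's inequality, with probability at least $1-2/n$, every increment over $k$ consecutive ranks is at most $\sqrt{6k\log n}$ in absolute value, for all $k$. For each $k\le n/2$, moving the best threshold by $k$ ranks then changes $k$ decisions and gives $\Delta^2\le6k\log n$. So the power of $\Delta$ in Theorem 2 cannot be lowered.

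### 4.2 A Smooth Loss

Let $\varphi$ be uniform on the circle, and give the parameter $u$ the loss $(1+\cos(\varphi-u))/2$. At angle $h$ from the empirical minimizer, the gap is $R(1-\cos h)/2$, where $R$ is the length of the sum of $n$ random unit vectors and $ER^2=n$. The mean squared difference between the two losses is $(1-\cos h)/4$.

For $h=n^{-1/4}$, the gap is bounded in probability, but the mean squared difference is of order $n^{-1/2}$. The analogue of the first bound in (3) therefore fails for bounded real-valued losses, even with one parameter.

### 4.3 Three Classes in the Worst Case

The 3SUM problem gives three sets of integers $A_{01},A_{12},A_{20}$, of total size $N$, and asks whether one number from each can sum to zero. For each $a\in A_{ij}$, create two instances of unit cost. One has class $i$ and scores $f_i=a+\frac14$, $f_j=0$. The other has class $j$ and scores $f_i=a-\frac14$, $f_j=0$. In both, make the third score very negative.

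Rule (1) is right on both instances only if $|c_i-c_j-a|\le\frac14$, which holds for at most one $a$ in each set. Hence there are at least $N-3$ errors. Equality gives three integers whose sum is at most $\frac34$ in absolute value, and so is zero. Conversely, a zero sum gives thresholds with exactly $N-3$ errors.

A nearly linear worst-case algorithm for three classes would thus solve 3SUM in nearly linear time. That problem has recently been solved in truly subquadratic time (Alman and Vassilevska Williams, 2026), but the exponents reported by Chan et al. (2026) remain above $1.9$.

## 5 Discussion

Exact thresholding on a validation sample takes roughly the square root of the time of exhaustive search, whatever the distribution. The property that makes the search fast also makes its result stable, and it holds for every VC class. No continuity of the scores is needed.

The result concerns exponents. The constants in the proofs are large, and we have not implemented the algorithm.

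Two questions remain. First, our cost may depend on the instance but not on which wrong class is predicted. A full multi-class cost matrix gives losses with more than two values per instance, and the monotonicity used to prove Theorem 2 is then lost. We do not know whether the square-root law holds for all losses with finitely many values. Second, we have not determined the best power of $\Lambda$.

## References

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Belloni, A., Fang, E. X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

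Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* 7.

Chan, T. M. (2005). Low-dimensional linear programming with violations. *SIAM J. Comput.* 34.

Chan, T. M., Itakura, R., Ma, Z. and Yu, Y. (2026). 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.

Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Develin, M. and Yu, J. (2007). Tropical polytopes and cellular resolutions. *Experiment. Math.* 16.

Domingos, P. (1999). MetaCost: a general method for making classifiers cost-sensitive. *KDD*.

Edelsbrunner, H. and Mücke, E. P. (1990). Simulation of simplicity. *ACM Trans. Graph.* 9.

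Edelsbrunner, H., O'Rourke, J. and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15.

Elkan, C. (2001). The foundations of cost-sensitive learning. *IJCAI*.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Lachiche, N. and Flach, P. (2003). Improving accuracy and cost of two-class and multi-class probabilistic classifiers using ROC curves. *ICML*.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.

Matheny, M. and Phillips, J. M. (2021). Approximate maximum halfspace discrepancy. arXiv:2106.13851.

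Matoušek, J. (1992). Reporting points in halfspaces. *Comput. Geom.* 2.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM* 31.

Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.

Paturi, R., Pudlák, P. and Zane, F. (1999). Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*

Sheng, V. S. and Ling, C. X. (2006). Thresholding for making classifiers cost-sensitive. *AAAI*.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Tian, Y. and Zhang, W. (2018). THORS: an efficient approach for making classifiers cost-sensitive. arXiv:1811.02814.

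Xu, Y., Liu, T., Daniels, M. J., Kantor, R., Mwangi, A. and Hogan, J. W. (2018). Classification using ensemble learning under weighted misclassification loss. arXiv:1812.06507.

Zadrozny, B., Langford, J. and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.

## Appendix: Proofs

The constant $K$ may change from line to line. In the proofs of Theorems 2 and 3 it depends only on $\beta$. Elsewhere it may also depend on the other fixed parameters. The notation $\tilde O$ hides a fixed power of $\log n$.

### Proof of Theorem 1

Call a set of instances *attainable* if some classifier in the family is right on all of them. Minimizing $L$ amounts to finding an attainable set of greatest weight. A *sign test* evaluates the sign of an integer polynomial, from a fixed finite collection, at the entries of a bounded number of constraint vectors.

The first lemma combines the standard lifting of tropical halfspaces (see Develin and Yu, 2007) with symbolic perturbation (Edelsbrunner and Mücke, 1990).

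**Lemma 1.** *For any finite list of instances, one can choose $T$ and perturb the vectors $a(z_i)$ to real vectors $a_i$ so that the following hold.*

*(i) A sublist is attainable if and only if some $\theta\in\Sigma$ satisfies all its constraints. For (2), this is to hold for at least one choice of coordinate signs.*

*(ii) The boundary hyperplanes and the facets of $\Sigma$ are in general position.*

*(iii) Each sign test takes $O(1)$ time. Its result depends only on the instances involved and their relative order in the list.*

*Proof.* For (1), increasing each $c_j$ by $j$ times a small positive number removes the ties without changing any decision on the list. So a sublist is attainable exactly when, for some $c$, all its instances satisfy
$$f_y(x)-c_y>f_j(x)-c_j\quad\text{for all }j\ne y.\tag{A.1}$$
If (A.1) holds, then $T^{f_y-c_y}>\sum_{j\ne y}T^{f_j-c_j}$ for all large $T$. Hence $\theta_j\propto T^{-c_j}$ satisfies the constraints. Conversely, if $\theta$ satisfies them and $T>1$, then $c_j=-\log_T\theta_j$ satisfies (A.1). There are finitely many sublists, so every sufficiently large $T$ works for all of them.

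For (2), a small increase of $c_0$ makes the relevant inequalities strict. A further small change makes every coordinate of $c$ nonzero. Changing signs and normalizing then maps $c$ into $\Sigma$. The converse is immediate.

Now subtract $\rho_{ij}>0$ from entry $j$ of vector $i$. Choose the $\rho_{ij}$ in lexicographic order, each sufficiently small given $T$ and its predecessors. This shrinks each halfspace within $\Sigma$, and every satisfiable sublist stays satisfiable because its inequalities are strict. This gives (i).

Expand a polynomial in the perturbed entries in powers of the $\rho_{ij}$. Its sign is that of the largest monomial with a nonzero coefficient, and the order of the monomials depends only on the relative order of the indices. A nonzero polynomial has such a monomial. Including the determinants that express general position in our collection therefore gives (ii).

Each coefficient is a polynomial of bounded size in the unperturbed entries. For (2) it is evaluated directly. For (1) it is an integer combination of $O(1)$ powers of $T$, whose exponents are sums of $O(1)$ scores. Its sign for large $T$ is found by collecting equal exponents and taking the largest that remains. Only finitely many tests are possible on the list, so one real choice of $T$ and of the $\rho_{ij}$ realizes all these signs. This gives (iii). ∎

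Call a point *generic* if it lies on no boundary hyperplane. The next lemma is a form of the shallow cuttings of Matoušek (1992).

**Lemma 2.** *If $r$ is large enough in terms of $d$ and $\varepsilon$, then $\mathrm{Split}(H)$ can be implemented in expected time $O(|H|)$, for any nonempty list $H$ with repetitions allowed, so that the following hold.*

*(i) It returns at most $r^{d+\varepsilon}$ simplices.*

*(ii) Suppose that $H$ has no repetitions, that $|H|\ge r$, and that $\theta_0$ is a fixed generic point. Count the simplices containing a generic point separated from $\theta_0$ by at most $|H|/r$ members of $H$. The expected count is at most $r^{d/2+\varepsilon}$.*

*Proof.* Write $h=|H|$, and let $K_d$ denote constants depending only on $d$. Draw $p=\lceil K_d\,r\log r\rceil$ members of $H$ independently and uniformly. Cut the closure of $\Sigma$ by their hyperplanes, and take the barycentric subdivision of each cell. Accept if every open $d$-simplex is crossed by at most $h/r$ members of $H$. Otherwise draw again.

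The sets of hyperplanes that cross an open simplex form a class whose VC dimension is bounded in terms of $d$. By the ε-net theorem (Haussler and Welzl, 1987), with probability at least $1/2$, every open simplex crossed by more than $h/r$ members is crossed by a sampled member. No simplex of the subdivision is crossed by a sampled member, so each trial is accepted with probability at least $1/2$. The vertices of the subdivision are rational functions of bounded degree in the sampled vectors. Each trial therefore uses $O(h)$ sign tests.

Each simplex corresponds to a flag of faces, and so has a vertex of the sampled arrangement as one of its corners. Call this vertex its *anchor*. By general position, a vertex anchors at most $2^dd!$ simplices. There are thus at most $K_d\,p^d$ simplices, which proves (i) for large $r$.

For (ii), let a simplex $\sigma$ contain such a point $\theta$. A hyperplane that strictly separates the anchor from $\theta_0$ either separates $\theta$ from $\theta_0$ or crosses $\sigma$. So there are at most $2h/r$ such hyperplanes.

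We use the following bound of Clarkson and Shor (1989). Given $h$ open halfspaces in general position in $\mathbb R^i$, at most $O(h^{\lfloor i/2\rfloor}(k+1)^{\lceil i/2\rceil})$ vertices of their arrangement lie in at most $k$ of them. Apply this on each $i$-dimensional face of $\Sigma$, to the sides not containing $\theta_0$, with $k=2h/r$. A given vertex on such a face appears in a trial with probability at most $(p/h)^i$. Conditioning on acceptance at most doubles an expectation. The expected count is therefore at most
$$K_d\sum_{i=0}^d (p/h)^i\,h^{\lfloor i/2\rfloor}(h/r)^{\lceil i/2\rceil}\le K_d\,r^{\lfloor d/2\rfloor}(\log r)^d\le r^{d/2+\varepsilon}$$
for large $r$. ∎

The next lemma follows the alternation of sampling and cutting in Matheny and Phillips (2021). We include a proof because we need to restrict to a region and to use only sign tests.

**Lemma 3.** *Fix $\gamma>0$. Let $G$ be a nonempty intersection of $O(\log n)$ simplices produced by Split, and let $|H|\le m\le n$. Then $\min_GL_H$ can be estimated to within $\sqrt m$, with failure probability at most $n^{-\gamma}$, in expected time $\tilde O((m+1)^{d/2+\varepsilon})$.*

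*Proof.* If $H$ is empty, return $0$. Otherwise $m\ge1$. Put $\kappa=\sqrt m/(K\log n)$. A recursive call receives a region and a weighted list, of total weight $W$ say.

If $W\le\kappa$, the call returns $0$. Otherwise it draws $Q=\lceil K'(W/\kappa)^2\log n\rceil$ members independently, with probabilities proportional to their weights. It gives each copy weight $W/Q$ and applies Split to the new list. For each simplex that meets the region, it recurses on the intersection with the copies that cross the simplex, and adds the weight of the copies violated throughout the simplex. It returns the least of these values.

The weight at depth $i$ is at most $m/r^i$. So the depth is $O(\log n)$, and the number of calls is polynomial in $n$. The constraints have $O(n^d)$ sign patterns. By Hoeffding's inequality and a union bound, for large $K'$, with probability at least $1-n^{-\gamma}$ no resampling changes the cost of any point by more than $\kappa$. The total error is then at most $\kappa$ times one more than the depth. This is at most $\sqrt m$ for large $K$.

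Each region is an intersection of $O(\log n)$ open halfspaces. By Helly's theorem, it is nonempty exactly when every $d+1$ of them intersect. Each such check takes $O(1)$ sign tests, by Fourier–Motzkin elimination.

There are at most $r^{(d+\varepsilon)i}$ calls at depth $i$, and they resample only if $r^i<m/\kappa$. Charge the reading of each list to the call that created it. A resampling call then costs $\tilde O\big((m/(\kappa r^i))^2\big)$ in expectation. Since $d\ge2$, the total is
$$\tilde O\big(m+(m/\kappa)^{d+\varepsilon}\big)=\tilde O(m^{d/2+\varepsilon}).\qquad∎$$

We can now prove the theorem. By Lemma 2(i), the unpruned tree has $O(n^{d+\varepsilon})$ nodes. With $\gamma$ large, all estimates are accurate except with probability smaller than any prescribed power of $1/n$. Assume that they are accurate.

The minimum of $L$ over an open region is attained on an open set, because satisfied constraints are strict. So if an active node contains a global minimizer, one of its children does too. At level $j$ that child has $e\le\min L+\sqrt{m_j}$, while every child has $e\ge\min L-\sqrt{m_j}$. It therefore stays active. The same inequalities show that every active node at level $j$ satisfies
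$$\min_GL\le\min_\Sigma L+4\sqrt{m_j}.\tag{A.2}$$

Step 3 thus selects a node on which $L$ is constant and minimal. Its satisfied constraints can be read along its path from the root in time $O(n)$. By Lemma 1 they form an attainable set of greatest weight.

It remains to find $c$. For (1), the system (A.1) reduces in linear time to at most $d(d+1)$ inequalities on the differences $c_i-c_j$. For (2), we solve $\langle a(z_i),c\rangle\ge1$ over the selected instances, with the original vectors. Linear programming in fixed dimension takes linear time (Megiddo, 1984). ∎

### Proof of Theorem 2

The main step is a bound on the boundary of an increasing event. It is analogous to the bound of Nazarov (2003) on the Gaussian perimeter of a polytope, but it is proportional to the probability of the event. This is what will allow a sum over all possible minimizers. The random restriction in Step 1 is in the spirit of Paturi et al. (1999).

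An event in $\{-1,1\}^M$ is *increasing* if it is preserved when a coordinate changes from $-1$ to $1$. We use the inequality of Harris (1960), that increasing functions of independent signs have nonnegative covariance. Norms are Euclidean.

**Lemma 4.** *Let $\xi$ be uniform on $\{-1,1\}^M$, and let $\Lambda\ge1$ and $\eta>0$. For $s$ in a set of size at most $e^\Lambda$, let $\tau_s\in\mathbb R$ and $v_s\in[0,1]^M$, with $\eta\|v_s\|\ge\Lambda$. Let $A$ be an increasing event on which $\langle v_s,\xi\rangle\ge\tau_s$ for all $s$, and put*
$$B=A\cap\{\langle v_s,\xi\rangle\le\tau_s+\eta\|v_s\|\text{ for some }s\}.$$
*Then, for an absolute constant $K_0\ge1$,*
$$P(B)\le K_0\,\eta\Lambda^{3/2}P(A)+6e^{-2\Lambda}.$$

*Proof.* Let $c_0$ be a small absolute constant. We may assume $\eta\Lambda^{3/2}\le c_0$, since otherwise $K_0\ge1/c_0$ suffices. Put $\sigma_s=\|v_s\|/\sqrt\Lambda$. Then
$$\eta\|v_s\|\le\sigma_s,\qquad\sigma_s\ge1/c_0 .$$

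*Step 1: restriction to a random set of coordinates.* Include each coordinate in a set $I$ independently with probability $1/\Lambda$. A subscript $I$ or $I^c$ restricts a sum to those coordinates. Call $s$ *exposed* if
$$\|v_s\|_I^2\ge\sigma_s^2/2\qquad\text{and}\qquad\tau_s-\langle v_s,\xi\rangle_{I^c}\ge-6\sigma_s .$$
This depends only on $I$ and $\xi_{I^c}$. Let $B'$ be the event that $A$ holds and some exposed $s$ has $\langle v_s,\xi\rangle\le\tau_s+\eta\|v_s\|$.

By Hoeffding's inequality, outside an event of probability $2e^{-2\Lambda}$, we have $|\langle v_s,\xi\rangle|\le\sqrt{6\Lambda}\,\|v_s\|$ for all $s$. Fix $\xi\in B$ with this property, and fix an $s$ that witnesses $B$.

Over the choice of $I$, the sum $\langle v_s,\xi\rangle_I$ has mean at least $-\sqrt6\,\sigma_s$ and variance at most $\sigma_s^2$. By Chebyshev's inequality, it is at least $-5\sigma_s$ with probability at least $3/4$. In that case
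$$\tau_s-\langle v_s,\xi\rangle_{I^c}\ge\langle v_s,\xi\rangle_I-\eta\|v_s\|\ge-6\sigma_s .$$
Also, $\|v_s\|_I^2$ has mean $\sigma_s^2$ and variance at most $\sigma_s^2$. It falls below $\sigma_s^2/2$ with probability at most $4/\sigma_s^2\le1/4$. So $s$ is exposed with probability at least $1/2$, and
$$P(B)\le2P(B')+2e^{-2\Lambda}.\tag{A.3}$$

Now fix $I$ and $\xi_{I^c}$, and write $P'$ and $E'$ for the conditional law and expectation. By (A.3), it suffices to prove, with an absolute constant $K$, that
$$P'(B')\le K\eta\Lambda^{3/2}P'(A)+2e^{-2\Lambda}.\tag{A.4}$$
Since $B'\subseteq A$, we may assume $P'(A)\ge e^{-2\Lambda}$.

*Step 2: one direction increases every exposed sum.* Let $\mu=E'[\xi_I\mid A]$. By Harris's inequality, $\mu\in[0,1]^I$. Jensen's inequality gives
$$e^{\|\mu\|^2}\le E'\big[e^{\langle\mu,\xi_I\rangle}\mid A\big]\le e^{\|\mu\|^2/2}/P'(A).$$
Hence $\|\mu\|\le2\sqrt\Lambda$. (This is the usual level-one inequality; see Talagrand, 1996.)

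Let $s$ be exposed and put $S=\langle v_s,\xi\rangle_I$. On $A$ we have $S\ge-6\sigma_s$. The function $\max\{S,-6\sigma_s\}$ is increasing, and $E'S=0$. So Harris's inequality gives
$$
\langle v_s,\mu\rangle_I=E'\big[\max\{S,-6\sigma_s\}\mid A\big]\ge E'\max\{S,-6\sigma_s\}=E'(-6\sigma_s-S)_+\ge\sigma_sP'(S\le-7\sigma_s).
$$
The summands of $S$ are bounded by $1$, and its standard deviation is at least $\sigma_s/\sqrt2$. By the Berry–Esseen theorem, the last probability is at least $\Phi(-10)-\sqrt2\,c_0$, where $\Phi$ is the standard normal distribution function. Put $c_1=\Phi(-10)/2$. For small $c_0$ we obtain
$$\langle v_s,\mu\rangle_I\ge c_1\sigma_s\quad\text{for every exposed }s.\tag{A.5}$$

*Step 3: a small change of measure.* Put $\lambda=48\eta\sqrt\Lambda/c_1$, which is at most $1$ for small $c_0$, and let $q=\lambda\mu$. Form $\xi^+$ from $\xi$ by changing each negative coordinate $i\in I$ to $1$, independently, with probability $q_i$. Let $P^+$ be the law of $\xi^+$. Its coordinates in $I$ are independent with means $q_i$.

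For exposed $s$, the gain $\langle v_s,\xi^+-\xi\rangle$ is a sum of independent variables in $[0,2]$. By (A.5), its mean is at least $48\eta\|v_s\|\ge48\Lambda$. By Chernoff's bound, it exceeds half its mean except with probability $e^{-3\Lambda}$. If this happens for all exposed $s$, and $\xi\in A$, then $\xi^+\in A\setminus B'$. Hence
$$P^+(A\setminus B')\ge P'(A)-e^{-2\Lambda}.$$

On the other hand, $dP^+/dP'=\prod_{i\in I}(1+q_i\xi_i)\le e^{\langle q,\xi_I\rangle}$. By Hoeffding's inequality under $P^+$, except with probability $e^{-2\Lambda}$,
$$\langle q,\xi_I\rangle\le\|q\|^2+2\|q\|\sqrt\Lambda\le8\lambda\Lambda .$$
So $P^+(A\setminus B')\le e^{8\lambda\Lambda}P'(A\setminus B')+e^{-2\Lambda}$. The two estimates together give
$$P'(B')\le(1-e^{-8\lambda\Lambda})P'(A)+2e^{-2\Lambda}\le8\lambda\Lambda\,P'(A)+2e^{-2\Lambda},$$
which is (A.4). ∎

To apply the lemma, generate $J$ in two stages. First match the $2n$ indices into pairs uniformly at random. Then select one member of each pair by a fair coin.

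Fix $t\in\mathcal H$. Call a pair $p=\{i,i'\}$ *mixed* if $i\notin t$ and $i'\in t$. For a mixed pair, put $\xi_p=1$ if $i$ is selected and $\xi_p=-1$ otherwise. Its contribution to $L(s)-L(t)$ is $w_i\mathbf 1\{i\in s\}$ in the first case and $-w_{i'}\mathbf 1\{i'\notin s\}$ in the second. So, given the matching and the coins of the other pairs,
$$
L(s)-L(t)=\langle v_{s,t},\xi\rangle+\text{a constant depending on }s,\tag{A.6}
$$
where
$$v_{s,t}(p)=\tfrac12\big(w_i\mathbf 1\{i\in s\}+w_{i'}\mathbf 1\{i'\notin s\}\big)\in[0,1].$$
Thus the advantage of $t$ over every competitor is increasing in the same signs. We next relate $\|v_{s,t}\|$ to distance.

**Lemma 5.** *With probability at least $1-2e^{-2\Lambda}$, all $s,t\in\mathcal H$ satisfy*
$$|s\triangle t|\le K_1\big(\|v_{s,t}\|^2+|L(s)-L(t)|+\Lambda\big),\tag{A.7}$$
*where $K_1$ depends only on $\beta$.*

*Proof.* A binomial or hypergeometric variable $X$ satisfies $P(X\le EX/2-u)\le e^{-u}$ for $u>0$, by Chernoff's bound and Hoeffding (1963). We use this with $u=4\Lambda$.

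Fix $s$ and $t$. Let $U$ be whichever of $t$ and its complement is smaller, so that $|U|\le n$. Put $F=(s\triangle t)\cap U$ and $F'=(s\triangle t)\setminus U$. These are $s\setminus t$ and $t\setminus s$ in some order.

Repeat $\lceil|F|/2\rceil$ times the step of revealing the partner of an element of $F$ whose partner is still unknown. At each step, at least $n/2$ indices outside $U$ remain available. So the partner lies outside $U$ with conditional probability at least $1/4$. Each success gives a new mixed pair with $v_{s,t}(p)\ge\beta/2$. Except with probability $e^{-4\Lambda}$, there are at least $|F|/16-4\Lambda$ successes, and then
$$|F|\le64\|v_{s,t}\|^2/\beta^2+64\Lambda.$$

Also, $|J\cap F'|\ge|F'|/4-4\Lambda$ except with probability $e^{-4\Lambda}$. Finally, $\beta|J\cap F'|\le|F|+|L(s)-L(t)|$ always holds. These three inequalities give (A.7). A union bound over at most $e^{2\Lambda}$ pairs finishes the proof. ∎

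*Proof of (i).* Order $\mathcal H$ in any fixed way, and let $\hat t$ be the first minimizer. Put $\eta=\delta/(2K_0\Lambda^{3/2})$.

For each $t$, condition as in (A.6). The event $A=\{\hat t=t\}$ is an intersection of weak and strict lower bounds on the differences $L(s)-L(t)$, so it is increasing. Apply Lemma 4 to those $s$ with $\|v_{s,t}\|\ge\Lambda/\eta$, choosing $\tau_s$ so that
$$\langle v_{s,t},\xi\rangle-\tau_s=L(s)-L(t).$$
Remove the conditioning and sum over $t$. The probabilities $P(\hat t=t)$ sum to one. So, except with probability $\delta/2+6e^{-\Lambda}$, every $s$ has either $\|v_{s,\hat t}\|<\Lambda/\eta$ or $\Delta(s)>\eta\|v_{s,\hat t}\|$. In both cases
$$\|v_{s,\hat t}\|\le(\Delta(s)+\Lambda)/\eta .$$

Lemma 5 now gives (i) for $t=\hat t$, and the triangle inequality extends it to every minimizer. The total failure probability is at most $\delta/2+8e^{-\Lambda}\le\delta/2+4/n$. This is at most $\delta$ when $\delta\ge8/n$. For smaller $\delta$, the claimed bound exceeds $2n$ if $K$ is large, and there is nothing to prove.

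*Proof of (ii).* Put
$$\eta=\frac1{2K_0\Lambda^{3/2}},\qquad R=\frac{g+\Lambda}{\eta},\qquad k=K_1(R^2+g+\Lambda).$$
Take a partition of $\mathcal H$ into clusters, independent of the matching and the coins. Call $t$ a *leader* if $\Delta(t)\le g$ and $t$ is the first minimizer of $L$ within its cluster. Let $X$ be the number of leaders. It equals the number of clusters that meet $\{\Delta\le g\}$.

Under the conditioning of (A.6), the event that $t$ is a leader is increasing. Apply Lemma 4 to those $s$ with $\|v_{s,t}\|\ge R$, now with
$$\langle v_{s,t},\xi\rangle-\tau_s=L(s)-L(t)+g.$$
Let $B_t$ be the resulting event $B$. Then
$$\sum_tP(B_t)\le\tfrac12EX+6e^{-\Lambda}.$$

If $t$ is a leader and $B_t$ fails, every such $s$ has $L(s)-L(t)>\eta R-g>0$. So $\hat t$ is not among them, that is, $\|v_{\hat t,t}\|<R$. When (A.7) holds, this gives $|\hat t\triangle t|\le k$. Let $Y$ be the number of clusters that meet the ball of radius $k$ about $\hat t$. Each cluster has at most one leader, and $X\le e^\Lambda$ always. Hence
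$$EX\le\tfrac12EX+6e^{-\Lambda}+EY+2e^{-\Lambda},\qquad\text{so}\qquad EX\le2EY+16.\tag{A.8}$$

We choose the partition by the random shifts of Miller et al. (2013). Give each $u\in\mathcal H$ an independent exponential variable $Z_u$ of mean $k$. Assign $s$ to the $u$ that maximizes $Z_u-|s\triangle u|$. If the cluster of $u$ meets the ball about $\hat t$, the triangle inequality gives
$$Z_u-|\hat t\triangle u|\ge\max_{u'\ne u}\big(Z_{u'}-|\hat t\triangle u'|\big)-2k .$$
For every real $x$, we have $P(Z_u\ge x-2k)\le e^2P(Z_u>x)$. So, given $\hat t$, this event has probability at most $e^2$ times the probability that $\hat t$ is assigned to $u$. Summing over $u$ gives $EY\le e^2$.

Every $s$ assigned to $u$ satisfies $|s\triangle u|\le Z_u$. Except with probability $e^{-\Lambda}$, all $Z_u$ are at most $2k\Lambda$, and then $X$ balls of radius $2k\Lambda$ cover $\{\Delta\le g\}$. In the exceptional case, $e^\Lambda$ balls suffice. By (A.8), the expected covering number is at most $2e^2+17$. Finally, $2k\Lambda\le K\Lambda^4(g+\Lambda)^2$. ∎

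### Proof of Theorem 3

We may assume $\delta\ge4/n$, since otherwise both bounds are trivial. Draw $2n$ i.i.d. instances, and let the validation set be a uniformly random half. By Sauer's lemma, the error sets have at most $(2n+1)^V=e^\Lambda$ traces on these instances. Apply Theorem 2(i), conditionally on the instances, with $\delta/2$ in place of $\delta$.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Section 5.1). For a class of sets $F$ of VC dimension $O(V)$, and the empirical measure $\hat P$ of $n$ or $2n$ i.i.d. instances, it gives
$$|\hat P(F)-P(F)|\le K\Big(\sqrt{P(F)\Lambda/n}+\Lambda/n\Big)\quad\text{for all }F,\tag{A.9}$$
with probability at least $1-1/n$.

First apply (A.9) to the symmetric differences of error sets, on all $2n$ instances. If $s$ and $t$ are the traces of $\psi$ and $\hat\psi$, we get $nD(\psi,\hat\psi)\le|s\triangle t|+K\Lambda$. This proves the first bound in (3).

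Next apply (A.9), on the validation set, to the sets
$$\{z:\psi\text{ errs on }z,\ \psi'\text{ does not, and }w(z)>u\}.$$
Use it for both orders of $\psi$ and $\hat\psi$, and integrate over $u\in[0,1]$. This gives
$$\big|n\big(C(\psi)-C(\hat\psi)\big)-\Delta(\psi)\big|\le K\Big(\sqrt{nD(\psi,\hat\psi)\Lambda}+\Lambda\Big).$$
Inserting the first bound gives the second. The total failure probability is at most $\delta/2+2/n\le\delta$. ∎

### Proof of Theorem 4

Draw a sequence of $2n$ i.i.d. instances, and let the validation set be the subsequence indexed by a uniformly random set $J$ of size $n$. This subsequence has the required law. Condition on the whole sequence, and fix the real vectors $a_1,\dots,a_{2n}$ that Lemma 1 provides for it. By Lemma 1(iii), for every $J$, the algorithm behaves exactly as if it were run on the vectors $a_i$, $i\in J$. For family (2), we treat each of the $2^{d+1}$ runs separately.

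Let $\mathcal H$ consist of the sets of constraints violated at generic points of $\Sigma$. Then $|\mathcal H|\le(2n+1)^d$, so Theorem 2 applies with $\Lambda=d\log(2n+1)$. The distance between two such sets is the number of hyperplanes that separate the corresponding points. Regard the whole unpruned tree as generated in advance.

Fix a level $j\ge1$, and let $N_j$ be its number of active nodes. When all estimates are accurate, (A.2) shows that each active node contains a generic point of gap at most $4\sqrt{m_j}$. By Theorem 2(ii), these points are covered by balls of radius
$$k_j=K(m_j+1)\Lambda^6\ge1,$$
and the expected number of balls is $O(1)$. Their centers depend on the data but not on the random choices of the algorithm.

Fix the data and a center, represented by a generic point $\theta_0$. Call a node *close* if it contains a generic point within distance $k_j$ of $\theta_0$. The parent of a close node is close. Consider a close node $(G,H,b)$ at a level $i<j$.

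- Suppose $m_i\ge r^2k_j$. Either the node has a single child, or $|H|>m_i/r\ge rk_j$. In the second case Lemma 2(ii) applies. In both cases, the expected number of close children is at most $r^{d/2+\varepsilon}$.
- Otherwise, the node has at most $r^{d+\varepsilon}$ children, by Lemma 2(i).

We have $m_i=r^{j-i}m_j$ and $m_j\ge1/r$. So the second alternative requires $r^{j-i}\le Kr^3\Lambda^6$, and it occurs at no more than $\log_r(Kr^3\Lambda^6)$ levels. The expected number of close nodes at level $j$ is therefore at most
$$r^{j(d/2+\varepsilon)}\,(Kr^3\Lambda^6)^{d/2}.$$

Sum over the centers and average over $J$. The event that some estimate is inaccurate adds $O(1)$ to $EN_j$ for large $\gamma$, because the unpruned tree has polynomial size. Hence
$$EN_j=\tilde O\big(r^{j(d/2+\varepsilon)}\big),$$
and this also holds for $j=0$.

By Lemmas 2 and 3, processing an active node at level $j$ takes expected time $\tilde O((m_j+1)^{d/2+\varepsilon})$, given the earlier history. There are $O(\log n)$ levels, and $r^j(m_j+1)=O(n)$ at each of them. The expected total time is
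$$\sum_j\tilde O\Big(\big(r^j(m_j+1)\big)^{d/2+\varepsilon}\Big)=\tilde O(n^{d/2+\varepsilon}).$$
This bound is uniform in the $2n$ instances on which we conditioned. Choosing $r$ for $\varepsilon/2$ in place of $\varepsilon$ absorbs the logarithms. ∎

### Proof of Theorem 5

Given $N$ instances, draw $n=\lceil KN^2\log N\rceil$ of them independently and uniformly. The decisions of either family on the $N$ instances are determined by the signs of $O(N)$ affine functions of $c$. So there are polynomially many error patterns.

By Hoeffding's inequality and a union bound, for large $K$, with probability at least $11/12$ every pattern has a sample error rate within $1/(3N)$ of its error rate on the list. Distinct error rates on the list differ by at least $1/N$. On this event, every minimizer on the sample is therefore a minimizer on the list.

Run the assumed algorithm on the sample. It solves the original problem with probability at least $3/4-1/12=2/3$, in expected time $O(n+n^\alpha)=O((N^2\log N)^\alpha)$. ∎
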